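# On the Minimax Risk of Linear JEPA

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the risk guarantees of Lin, Liu and Hu for the linear Joint-Embedding Predictive Architecture (JEPA) can be improved. We assume a true $q\times p$ map of rank at most $d<\min\{p,q\}$ and Gaussian noise of known variance. For whitened contexts, where the problem is low-rank matrix denoising, we prove that the normalized minimax risk is *exactly* $d(p+q-d)$ whenever $p+q-2d$ exceeds a large absolute constant. An explicit learner stays strictly below this value at every spectrum. Empirical risk minimization stays strictly above it, even at a flat spectrum. The learner can be taken to have rank at most $d$ when $d$ is a sufficiently small fraction of $p+q$. We obtain the corresponding exact value for Gaussian contexts once the sample size exceeds a threshold depending only on $p$ and $q$. For whitened contexts in all dimensions, we also show that the coefficient $3(p-d)(q-d)$ of their anisotropy penalty can be lowered by exactly $(p+q-2d-1)^2$ and no further. This lower bound shows that the minimax formula fails for seven small values of $(p-d,q-d)$.

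## 1 Introduction

We study the smallest excess risk that any learner can guarantee for linear JEPA. Lin, Liu and Hu [1] identify frozen-teacher linear JEPA with reduced-rank regression and analyze empirical risk minimization (ERM). Their Gaussian model has $n$ samples, $p$ context coordinates, $q=Kd$ target coordinates, noise level $\sigma$, and a true map $T$ of rank $d$. According to their Proposition 4.3, the squared singular values $\lambda_i(T)$ enter the expected excess risk through

$$\frac{\sigma^4}{n^2K}\cdot 3(p-d)(q-d)\sum_{i=1}^d\frac1{\lambda_i(T)}. \tag{1.1}$$

We call (1.1) the *anisotropy penalty*. At fixed trace it is smallest for a flat spectrum, which they call *predictive isotropy*.

This leaves open whether the penalty belongs to the learning problem or only to ERM. We address three questions.

(Q1) What is the best excess risk that can be guaranteed at all spectra of rank at most $d$?

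(Q2) Does ERM reach this level under predictive isotropy?

(Q3) What is the smallest coefficient that can replace $3(p-d)(q-d)$?

We answer (Q1) and (Q2) when $p+q-2d$ exceeds an absolute constant and $\sigma$ is known. For whitened contexts we construct a learner $\widehat B_*$ whose excess risk satisfies

$$\underbrace{\mathcal E(\widehat B_*,T)}_{\text{any spectrum}}<\underbrace{\frac{\sigma^2\,d(p+q-d)}{nK}}_{\text{minimax risk}}<\underbrace{\mathcal E(\widehat B_{\rm ERM},T')}_{\text{any spectrum, including flat}}$$

for all $T,T'$ of rank at most $d$ (Proposition 3.3 and Theorem 3.7). Thus changing the learner gains more than any change of spectrum can. The earlier results we know determine this minimax risk up to a constant factor, or asymptotically when the rank is negligible compared with the dimensions [2–5].

We answer (Q3) for whitened contexts in every dimension. The optimal coefficient is $3(p-d)(q-d)-(p+q-2d-1)^2$ (Theorem 4.1). It is negative as soon as $\max\{p,q\}\ge d+5$.

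**Contribution.**

- **Exact Minimax Risk.** The normalized minimax risk equals the parameter count for all but finitely many pairs $(p-d,q-d)$, uniformly in $d$ (Theorem 3.7). For complex matrices there are no exceptions (Proposition 3.9).
- **Separation from Isotropic ERM.** Under the same dimension condition, the separation holds in the random-design model of [1] for $n\ge n_0(p,q)$ (Theorem 3.8).
- **A Sharp Lower Bound.** We find the least possible coefficient of the anisotropy penalty, and the seven pairs for which it is positive (Theorem 4.1 and Corollary 4.2).

**Roadmap.** Section 2 fixes the model. Section 3 constructs the learner and states the minimax theorems. Section 4 treats the anisotropy penalty, and Section 5 lists open questions. Sections A to C give background, related work and proofs.

## 2 Preliminaries

**Assumption 2.1 (Gaussian linear model).** Let $1\le d<\min\{p,q\}$. We observe $(Z_i,Y_i)_{i\le n}$ with $Y_i=TZ_i+\sigma\epsilon_i$, where $T\in\mathbb R^{q\times p}$ has rank at most $d$. The $\epsilon_i\sim N(0,I_q)$ are independent of each other and of the contexts, and $\sigma>0$ is known.

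Put $W=\sum_iZ_iZ_i^\top$. The design is *whitened* if the contexts are deterministic with $W=nI_p$. It is *Gaussian* if they are i.i.d. $N(0,I_p)$ and $n\ge p+2$. Test contexts have identity second moment, so the expected excess risk is

$$\mathcal E(\widehat B,T)=K^{-1}\,\mathbb E\|\widehat B-T\|_F^2 .$$

Infima over learners carry no rank restriction. We never use the relation $q=Kd$.

**Reduction to denoising.** Given the contexts,

$$M:=\sigma^{-1}\sum_iY_iZ_i^\top W^{-1/2}=X+G,\qquad X:=\sigma^{-1}TW^{1/2},$$

where $G$ has i.i.d. $N(0,1)$ entries. A denoiser $\widehat X(M)$ defines the learner $\widehat B=\sigma\widehat XW^{-1/2}$. ERM corresponds to the truncated SVD $[M]_d$. Write $R(\widehat X,X)=\mathbb E\|\widehat X-X\|_F^2$. For the whitened design, $\mathcal E=\sigma^2R/(nK)$.

**Notation.** Set

$$a=p-d,\qquad b=q-d,\qquad s=a+b,\qquad m=d(p+q-d)=pq-ab .$$

The risk $R$ is invariant under transposition, so we take $p\ge q$ when studying it. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the leading squared singular values of $X$. Write $M=\sum_{k\le q}\sqrt{w_k}\,u_kv_k^\top$ with $w_1>\dots>w_q$, and define

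$$Q=\sum_{l>d}w_l,\qquad \Omega=\sum_{i\le d}\frac1{w_i+s},\qquad \Theta=\sum_{i\le d}\frac{s+d-i}{w_i+s}.$$

The norm $\|\cdot\|$ is the operator norm. Constants $c,C>0$ are absolute unless stated otherwise.

## 3 Main Theory

Section 3.1 gives the lower bounds, Section 3.2 constructs the learner, and Section 3.3 shows that it is minimax.

### 3.1 The Parameter Count as a Lower Bound

The first bound is the standard tangent-space bound.

**Proposition 3.1 (All learners).** Every denoiser satisfies $\sup_{\operatorname{rank}X\le d}R\ge m$. For the Gaussian design, every learner satisfies

$$\sup_{\operatorname{rank}T\le d}\mathcal E\ \ge\ \mathcal V_n:=\frac{\sigma^2}K\Big(\frac{dp}{n-p-1}+\frac{d(q-d)}{n-d-1}\Big).$$

*Proof.* The proof is in Section C.1. □

For a linear model of dimension $m$, the residual $Q$ would have mean $ab$. Here its mean is smaller.

**Lemma 3.2 (Residual deficit).** If $\operatorname{rank}X\le d$, then

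$$\mathbb EQ\le ab\,\mathbb E\frac1{1+\Omega}\qquad\text{and}\qquad \mathbb EQ\le ab-\frac{ab}{\lambda_d+2(p+q)} .$$

**Proposition 3.3 (ERM exceeds the parameter count).** If $\operatorname{rank}X\le d$, then

$$R([M]_d,X)\ge m+(ab-\mathbb EQ)\ge m+\frac{ab}{\lambda_d+2(p+q)} .$$

*Proof.* Both statements are proved in Section C.2. □

### 3.2 A Resolvent Learner

We now seek a denoiser whose risk contains the deficit $ab-\mathbb EQ$ with the opposite sign. For functions $\phi_k(w)$, put

$$\widehat X_\phi=\sum_k(1-\phi_k)\sqrt{w_k}\,u_kv_k^\top .$$

For regular $\phi$, Stein's identity gives $R=pq-\mathbb E\,\mathcal G(\phi)$ (Lemma A.1). Here, with $\partial_k=\partial/\partial w_k$,

$$\mathcal G(\phi)=\sum_k\Big[2(p-q+1)\phi_k-w_k\phi_k^2+4w_k\phi_k\sum_{l\ne k}\frac1{w_k-w_l}+4w_k\partial_k\phi_k\Big]. \tag{3.1}$$

Let $\kappa=p-q-1$. For a *cut* $r\in\{0,\dots,q\}$, define

$$\phi^r_k=\begin{cases}\dfrac{\kappa}{w_k}+\displaystyle\sum_{l\le r,\ l\ne k}\frac1{w_k+w_l}+\sum_{l>r}\frac2{w_k-w_l},&k\le r,\\[3mm] 1-\displaystyle\sum_{l\le r}\frac2{w_l-w_k},&k>r.\end{cases}$$

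The second line is chosen so that, in (3.1), the terms involving three eigenvalues from both sides of the cut cancel.

**Lemma 3.4 (Fixed cut).** We have

$$\mathcal G(\phi^r)\ge\Gamma_r-4\sum_{k\le r<l}\frac{w_k+w_l}{(w_k-w_l)^2},$$

where

$$\Gamma_r:=2(p-r)(q-r)-\sum_{l>r}w_l+\sum_{k\le r}\frac{\kappa^2+(r-k)^2/4}{w_k}.$$

*Proof.* The computation is in Section C.3. □

At $r=d$ we have $\Gamma_d\ge2ab-Q$, which has the desired form. The remaining sum over pairs is not integrable. We control it by averaging over the position of the cut.

**Definition 3.5 (The learner).** Put $\ell=1/400$, $w_+=(\sqrt a+\sqrt b)^2$, and

$$t=\max\{e^{\ell}w_+,\,e^{-\ell}w_d\},\qquad F_k=\min\{1,\ \ell^{-1}\log_+(w_k/t)\}.$$

With $F_0=1$ and $F_{q+1}=0$, let $\pi_r=F_r-F_{r+1}$ and $\phi^*=\sum_r\pi_r\phi^r$. Define $\widehat X_*=\widehat X_{\phi^*}$. Let $\widehat X_{*,d}$ keep only its terms with $k\le d$.

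Thus $\pi_r$ is the probability that exactly $r$ eigenvalues exceed a threshold drawn log-uniformly from $(t,e^\ell t)$.

**Proposition 3.6 (Pointwise bound).** Almost everywhere,

$$\mathcal G(\phi^*)\ge ab+\Big(\frac{ab}{1+\Omega}-Q\Big)+\Big(\frac s{256}-C\Big)\Theta-Cs\,\mathbf 1\{w_{d+1}>t\}.$$

*Proof Sketch.* Differentiating the weights $\pi_r$ produces a positive term for each close pair near the threshold. It dominates the singular part of the pair sum in Lemma 3.4. Section C.4 gives the full argument. □

### 3.3 Exact Minimax Risk

**Theorem 3.7 (Whitened design).** There are absolute constants $C_0,c>0$ with the following property. If $p+q-2d\ge C_0$, then every $X$ of rank at most $d$ satisfies

$$R(\widehat X_*,X)\le m-\frac{c\,s^2}{\lambda_d+p+q}. \tag{3.2}$$

Consequently,

$$\inf_{\widehat X}\ \sup_{\operatorname{rank}X\le d}\mathbb E\|\widehat X-X\|_F^2=d(p+q-d).$$

If $p+q-2d\ge C_0d$, then (3.2) also holds for $\widehat X_{*,d}$, which has rank at most $d$.

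*Proof.* The proof is in Section C.5. □

**Theorem 3.8 (Gaussian design).** Suppose $p+q-2d\ge C_0$. There is $n_0(p,q)$ such that, for all $n\ge n_0$, all $\sigma>0$ and all $T$ of rank at most $d$,

$$\mathcal E(\widehat B_*,T)<\mathcal V_n<\mathcal E(\widehat B_{\rm ERM},T).$$

The minimax excess risk is therefore exactly $\mathcal V_n$. If $p+q-2d\ge C_0d$, the same holds for $\widehat B_{*,d}$.

*Proof.* The proof is in Section C.6. □

The singular pair sum is specific to real matrices. Over $\mathbb C$ it vanishes, and a fixed cut suffices.

**Proposition 3.9 (Complex matrices).** Let $X$ be complex, and let the entries of $G$ have independent standard normal real and imaginary parts. For all $1\le d<\min\{p,q\}$, the minimax risk over $\operatorname{rank}X\le d$ is exactly $2d(p+q-d)$.

*Proof.* The proof is in Section C.7. □

## 4 The Price of Anisotropy

For $X$ of rank $d$, let $\Lambda(X)=\sum_{i\le d}1/\lambda_i$. In the whitened design, (1.1) corresponds to the term $3ab\,\Lambda(X)$ in $R$. We now find the best possible coefficient, with no condition on $s$.

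**Theorem 4.1 (Optimal anisotropy penalty).** For all $1\le d<\min\{p,q\}$,

$$\inf_{\widehat X}\ \limsup_{\operatorname{rank}X=d,\ \lambda_d\to\infty}\frac{R(\widehat X,X)-m}{\Lambda(X)}=c_*:=3ab-(a+b-1)^2 .$$

Both $\widehat X_*$ and $\widehat X_{*,d}$ attain the infimum.

*Proof.* The proof is in Section C.8. □

**Corollary 4.2 (Seven exceptions).** The coefficient $c_*$ is positive exactly when

$$(a,b)\in\{(1,1),(1,2),(2,1),(2,2),(2,3),(3,2),(3,3)\}.$$

For these pairs and every $d$, the minimax risk is strictly larger than $m$. If $\max\{a,b\}\ge5$, then $c_*<0$.

*Proof.* With $x=a-2$ and $y=b-2$, we have $c_*=3-(x^2-xy+y^2)$. This gives both statements about signs. When $c_*>0$, Section C.8 constructs a prior whose Bayes risk exceeds $m$. □

Some dimension condition in Theorem 3.7 is therefore necessary. When $c_*<0$, the optimal guarantee $m+c_*\Lambda$ is weakest, at fixed trace, for the flat spectrum.

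## 5 Concluding Remarks

Outside seven small cases, a suitable learner removes the anisotropy penalty. When $p+q-2d$ is large, that learner is exactly minimax and outperforms isotropic ERM at every spectrum. We do not know whether the seven pairs are the only exceptions to the minimax formula. We also do not know whether a rank-$d$ learner attains it when $d$ is comparable to $p+q$. Section B discusses earlier work and limitations.

# Appendix

## A Supplementary Theoretical Backgrounds

### A.1 Useful Lemmas

Let $\gamma=\min_k(w_k-w_{k+1})$.

**Lemma A.1 (Stein's identity [6, 7]).** Suppose $\phi$ is bounded and locally Lipschitz on $\{w_1>\dots>w_q\ge0\}$, with $|\nabla\phi|=O(1+\gamma^{-1})$. Then $R(\widehat X_\phi,X)=pq-\mathbb E\,\mathcal G(\phi)$.

*Proof.* Put $h=M-\widehat X_\phi$. Matrices with a repeated $w_k$ form a set of codimension two, so $h$ is absolutely continuous on almost every coordinate line. Its derivatives are $O((1+\|M\|^2)(1+\gamma^{-1}))$.

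In the singular values $y_k=\sqrt{w_k}$, Lebesgue measure has Jacobian $J=\prod_ky_k^{p-q}\prod_{k<l}(w_k-w_l)$. The derivatives of $h$ are therefore integrable, and Gaussian integration by parts gives $R=pq-\mathbb E[2\operatorname{div}h-\|h\|_F^2]$. Substituting $\operatorname{div}h=J^{-1}\sum_k\partial_{y_k}(Jy_k\phi_k)$ yields (3.1). □

**Lemma A.2 (Gaussian norms [8]).** A standard Gaussian $k\times l$ matrix $N$ satisfies $\mathbb P(\|N\|>\sqrt k+\sqrt l+x)\le e^{-x^2/2}$ for $x\ge0$, and $\mathbb E\|N\|^2\le(\sqrt k+\sqrt l)^2+1$.

**Lemma A.3 (Van Trees inequality [9]).** Consider a Gaussian model with fixed covariance, mean smooth in $\theta$, and Fisher information $I(\theta)$. Under a smooth compactly supported prior with information matrix $I_0$, every estimator satisfies $\mathbb E|\widehat\theta-\theta|^2\ge\operatorname{tr}(\mathbb EI(\theta)+I_0)^{-1}$.

### A.2 The Manifold of Rank-$d$ Matrices

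Let $\mathcal M$ be this manifold, with the Frobenius metric. Choose bases in which $X=\operatorname{diag}(S,0)$, where $S=\operatorname{diag}(\sqrt{\lambda_i})$. A nearby matrix $X+\Delta$ lies in $\mathcal M$ exactly when

$$\Delta_{22}=\Delta_{21}(S+\Delta_{11})^{-1}\Delta_{12}. \tag{A.1}$$

The matrix units outside the lower right block thus form an orthonormal basis $\mathcal B$ of the tangent space. Write $P$ for the tangent projection and $P^\perp$ for the normal projection.

The second fundamental form $2\Delta_{21}S^{-1}\Delta_{12}$ vanishes at each $\Delta\in\mathcal B$. Hence $\mathcal M$ has zero mean curvature, as is known [17].

In the singular values $x_1>\dots>x_d$, volume on $\mathcal M$ has density proportional to

$$\prod_ix_i^{s}\prod_{i<j}(x_i^2-x_j^2). \tag{A.2}$$

Indeed, the $a+b$ rotations of the $i$th singular pair into the null spaces each contribute $x_i$. The two rotations mixing $i$ and $j$ contribute $x_i-x_j$ and $x_i+x_j$.

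## B Related Works and Discussion

**Low-rank estimation.** Risk bounds of order $d(p+q)$ without a spectral condition are classical [2]. Donoho and Gavish [3] compute the minimax risk within the family of singular value soft thresholders. They also bound the unrestricted minimax risk from below by the parameter count, to leading order, which leaves a constant-factor gap. The shrinker of [4, 5] is asymptotically optimal at fixed rank. Mourtada [10] gives the exact minimax risk of regression without a rank constraint. Theorem 3.7 is an equality in finite dimensions and allows $d$ to be proportional to $p$ and $q$.

**Sources of the construction.** The term $\kappa/w_k$ is the Efron–Morris correction [11]. Improving it by additional shrinkage of the larger singular values goes back to Stein [6]. Empirical resolvents appear in OptShrink [12] and in rotationally invariant denoisers [13]. The three-term cancellation, and the vanishing of the pair potential over $\mathbb C$, are familiar from Calogero models [14]. Our contribution is to apply the resolvent correction on both sides of a cut, average the cut, and combine the result with Lemma 3.2.

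**Second-order bounds.** Reducing second-order minimax problems to the Fisher information of a prior follows Levit [15] and Bickel [16]. Here the resulting variational problem is Hardy's inequality.

**Isotropy in JEPA.** Jenkinson Alvarez [18] studies the cost of isotropic embeddings under a non-Euclidean task geometry. We keep the prediction loss of [1] and change only the learner. Our results are consistent with their Proposition 4.3 and do not use it.

**Limitations.** Our proof gives a very large $C_0$, and $n_0(p,q)$ is not explicit. The estimator $\widehat X_*$ can have rank above $d$. We prove exact minimaxity within the embedding bottleneck only when $s\ge C_0d$. We do not treat unknown noise levels, true maps of rank above $d$, or nonlinear encoders.

## C Proofs of Main Text

### C.1 Proof of the Parameter-Count Bound

*Proof of Proposition 3.1.* Parametrize $T$ by $\theta=(\Delta_{11},\Delta_{12},\Delta_{21})$ through (A.1), with $S=LI_d$. Give $\theta$ a smooth compactly supported prior with information $\varepsilon I$, and condition on the contexts.

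As $L\to\infty$, the derivatives of $\Delta_{22}$ tend to zero uniformly on the support. The Fisher information therefore tends to a block diagonal matrix with $d$ copies of $W/\sigma^2$ and $b$ copies of $W_{11}/\sigma^2$. Here $W_{11}$ is the leading $d\times d$ block of $W$.

Apply Lemma A.3, then let $L\to\infty$ and $\varepsilon\to0$ using Fatou's lemma. This gives

$$K\sup_T\mathcal E\ge\sigma^2\,\mathbb E\big[d\operatorname{tr}W^{-1}+b\operatorname{tr}W_{11}^{-1}\big].$$

For $W=nI$ the right side is $\sigma^2m/n$. For the Gaussian design, the inverse Wishart mean gives $K\mathcal V_n$. □

### C.2 Proof of the Residual Deficit and the ERM Bound

*Proof of Lemma 3.2.* Take $X$ diagonal, so that its last $a$ columns vanish. Condition on the first $d$ columns of $M$, and let $w_1'\ge\dots\ge w_d'$ be their squared singular values. Rotations depending only on these columns bring $M$ to the form

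$$\begin{pmatrix}D^{1/2}&N_1\\0&N_2\end{pmatrix},\qquad D=\operatorname{diag}(w_i').$$

The blocks $N_1\in\mathbb R^{d\times a}$ and $N_2\in\mathbb R^{b\times a}$ are standard Gaussian, independent of each other and of $D$. We have

$$w_i\ge w_i',\qquad w_{d+1}\le\|N_2\|^2,\qquad \mathbb E[w_d\mid D]\le w_d'+4s,\qquad \mathbb Ew_d'\le\lambda_d+q. \tag{C.1}$$

The first three follow from interlacing, after deleting the last $a$ columns, the first $d$ rows, and the first $d-1$ rows, respectively. The third also uses Lemma A.2. The last holds because $w_d'$ is at most the squared norm of the original $d$th column.

Projecting all rows onto the span of the first $d$ rows gives a rank-$d$ approximation of $M$. Hence, with $H=D+N_1N_1^\top$,

$$\mathbb E[Q\mid D,N_1]\le ab-b\operatorname{tr}(N_1^\top H^{-1}N_1).$$

For $A=\operatorname{diag}(\alpha_i)$ we have $H^{-1}\succeq2A-AHA$. Gaussian moments give

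$$\mathbb E\operatorname{tr}(N_1^\top AN_1)^2=a\Big(\sum\alpha_i\Big)^2+a(a+1)\sum\alpha_i^2 .$$

Since $a+1\le s$, it follows that

$$\mathbb E[\operatorname{tr}(N_1^\top H^{-1}N_1)\mid D]\ge a\Big[2\sum\alpha_i-\sum\alpha_i^2(w_i'+s)-\Big(\sum\alpha_i\Big)^2\Big].$$

Put $\Omega'=\sum_i(w_i'+s)^{-1}$ and choose $\alpha_i=(1+\Omega')^{-1}(w_i'+s)^{-1}$. The bracket equals $\Omega'/(1+\Omega')$, so $\mathbb EQ\le ab\,\mathbb E(1+\Omega')^{-1}$.

The first claim follows from $\Omega'\ge\Omega$. The second follows from $\Omega'/(1+\Omega')\ge(w_d'+s+1)^{-1}$, Jensen's inequality and (C.1). □

*Proof of Proposition 3.3.* Let $z=\langle X,M-[M]_d\rangle$. Since $\langle G,M-[M]_d\rangle=Q-z$,

$$R([M]_d,X)=\mathbb E\|G-(M-[M]_d)\|_F^2=pq-\mathbb EQ+2\mathbb Ez .$$

Let $\mathbb E_0$ denote expectation for a standard Gaussian $M$. Its law is unchanged when the sign of $M-[M]_d$ is reversed and $[M]_d$ is kept. Therefore

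$$\mathbb Ez=e^{-\|X\|_F^2/2}\,\mathbb E_0\big[e^{\langle X,[M]_d\rangle}z\sinh z\big]\ge0 .$$

Lemma 3.2 completes the proof. □

### C.3 Proof of the Fixed-Cut Bound

*Proof of Lemma 3.4.* Let $c_k$ be the sum of $2/(w_k-w_l)$ over indices $l$ on the other side of the cut from $k$. Let $e_k$ be the same sum over $l\ne k$ on the same side. Then $\phi_k^r=\theta_k/w_k+c_k$, where $\theta_k=w_k$ for $k>r$, and

$$\theta_k=\kappa+\vartheta_k,\qquad \vartheta_k=\sum_{l\le r,\ l\ne k}\frac{w_k}{w_k+w_l}\qquad(k\le r).$$

Since $\sum_kc_k=0$, substitution in (3.1) gives

$$\mathcal G(\phi^r)=\sum_k\Big[\frac{\theta_k(2\kappa-\theta_k)}{w_k}+4\partial_k\theta_k+2\theta_ke_k\Big]+\sum_kw_k\big(c_k^2+2c_ke_k+4\partial_kc_k\big). \tag{C.2}$$

In the second sum, each triple $\{k,l,h\}$ that meets both sides contributes

$$8\sum_{\rm cyclic}\frac{w_k}{(w_k-w_l)(w_k-w_h)}=0 .$$

Only pairs remain. With $U=\sum_{k\le r<l}(w_k+w_l)/(w_k-w_l)^2$, we get

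$$\sum_kw_k(c_k^2+2c_ke_k)=4U,\qquad \sum_kw_k\partial_kc_k=-2U. \tag{C.3}$$

So the second sum in (C.2) equals $-4U$.

In the first sum, the indices $k>r$ contribute $2(p-r)(q-r)-\sum_{l>r}w_l$. For $k\le r$ we have $\theta_k(2\kappa-\theta_k)=\kappa^2-\vartheta_k^2$ and $\partial_k\theta_k\ge0$. With all indices at most $r$,

$$\sum_k2\theta_ke_k=4\sum_{k<l}\frac1{w_k+w_l}+4\sum_{k<l}\sum_{h\ne k,l}\frac{w_h}{(w_h+w_k)(w_h+w_l)} .$$

The quantity $2\sum_k\vartheta_k^2/w_k$ has the same expansion, with the first coefficient $4$ replaced by $2$. The indices $k\le r$ thus contribute at least $\sum_{k\le r}(\kappa^2+\vartheta_k^2)/w_k$. Finally, $\vartheta_k\ge(r-k)/2$. □

### C.4 Proof of the Pointwise Bound

We use $s\le w_+\le2s$ throughout. If $i\le d$ and $w_i<e^\ell t$, then $t=e^\ell w_+$, and so

$$w_i\le e^{2\ell}w_+\le w_++6\ell s\le3s. \tag{C.4}$$

For $k<l$, write $g=w_k-w_l$, $x=\log(w_k/w_l)$ and $\rho=F_k-F_l$. The number $\rho$ is the total weight of the cuts separating $k$ from $l$. Since $\rho\le\min\{1,x/\ell\}$ and $g\ge\frac12w_k\min\{1,x\}$,

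$$\frac\rho g\le\frac2{\ell w_k}\mathbf 1\{w_k>t\}. \tag{C.5}$$

The term $(\kappa+\vartheta_k)/w_k$ occurs in $\phi_k^*$ only when $w_k>t\ge s$, and each $F_k$ is Lipschitz in $w$. Together with (C.5), this shows that $\phi^*$ satisfies the hypotheses of Lemma A.1.

*Proof of Proposition 3.6.*

**Step 1: Differentiating the weights.** Let $\chi_k=\mathbf 1\{t<w_k<e^\ell t\}$. Almost everywhere,

$$\partial_k\phi_k^*=\sum_r\pi_r\partial_k\phi_k^r+\sum_{r\ge1}(\partial_kF_r)(\phi_k^r-\phi_k^{r-1}).$$

Suppose first that $t$ does not depend locally on $w_k$. Then only $r=k$ contributes to the last sum, $w_k\partial_kF_k=\chi_k/\ell$, and

$$\phi_k^k-\phi_k^{k-1}\ge\frac\kappa{w_k}-1+\sum_{l\ne k}\frac2{|w_k-w_l|}.$$

Here $\kappa/w_k\ge-1$ whenever $\chi_k=1$.

The only other case is $k=d$ with $t=e^{-\ell}w_d$. Then $\chi_d=0$, and $F_r$ is locally constant for $r\le d$. For $r>d$ we have $\partial_dF_r\le0$ and

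$$\phi_d^r-\phi_d^{r-1}=\frac1{w_d+w_r}-\frac2{w_d-w_r}<0 .$$

So the last sum is nonnegative in this case.

The terms of (3.1) without derivatives are concave in $\phi$. Lemma 3.4 therefore gives

$$\mathcal G(\phi^*)\ge\sum_r\pi_r\Gamma_r-\frac8\ell\sum_k\chi_k-\sum_{k<l}\Big[\frac{4\rho(w_k+w_l)}{g^2}-\frac{8(\chi_k+\chi_l)}{\ell g}\Big]. \tag{C.6}$$

**Step 2: Bounding the pairs.** A bracket in (C.6) can be positive only if $\rho>0$, which forces $w_k>t$. There are two cases.

- If $x\ge\ell$, then $g\ge\ell w_k/2$, and the bracket is at most $32/(\ell^2w_k)$.
- If $x<\ell$, then $\chi_k+\chi_l\ge1$. Since $(w_k+w_l)/g=\coth(x/2)\le1+2/x$, the bracket is at most $4x/(\ell g)\le8/(\ell w_k)$.

Each index $k$ with $w_k>t$ thus costs at most $C(\chi_k+(q-k)/w_k)$. For $k\le d$ this is at most $C(s+d-k)/(w_k+s)$, by (C.4) and $t\ge s$. For $k>d$ it is at most $C$.**Step 3: Bounding the gains.** It remains to show that, whenever $\pi_r>0$,

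$$\Gamma_r-(2ab-Q)+\frac{ab\,\Omega}{1+\Omega}\ge\frac s{256}\Theta. \tag{C.7}$$

For $0\le j<d$, put $\omega_j=w_{d-j}+s$, so that $\Theta=\sum_j(s+j)/\omega_j$. All sums over $j$ are restricted to this range. Since $\sum_{j<s}1/\omega_j\le1$,

$$\frac{ab\,\Omega}{1+\Omega}\ge\sum_{j<s}\frac{ab}{2\omega_j}.$$

If $r>d$, each $k\in(d,r]$ contributes at least $w_k-2(s-1)+\kappa^2/w_k$ to $\Gamma_r-(2ab-Q)$. This expression is nonnegative for $w_k\ge(\sqrt{a-1}+\sqrt b)^2$, and hence for $w_k>t$. We discard these contributions.

Let $N=(d-r)_+$. The left side of (C.7) is at least $\sum_j\beta_j$, where

$$\beta_j=\frac{ab}{2\omega_j}\mathbf 1\{j<s\}+\begin{cases}2s+4j-w_{d-j},&j<N,\\ \big(\kappa^2+(j-N)^2/4\big)/\omega_j,&j\ge N.\end{cases}$$

Suppose $j<N$. Since $\pi_r>0$, we have $w_{d-j}<e^\ell t$, so (C.4) applies and $\omega_j\le4s$. Also $2s-w_+=(a-b)^2/w_+$. For $j<s$ this gives

$$\beta_j\ge\frac{(a-b)^2}{2s}+\frac{ab}{8s}-6\ell s+4j\ge\frac s{32}-6\ell s+4j .$$

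For $j\ge s$ we have $\beta_j\ge4j-6\ell s$. In both cases $\beta_j\ge(s+j)/64$. Since $\beta_j\ge0$ for $j\ge N$,

$$\sum_{j<2N}\beta_j\ge\frac1{64}\sum_{j<N}(s+j)\ge\frac1{256}\sum_{j<2N}(s+j)\ge\frac s{256}\sum_{j<2N}\frac{s+j}{\omega_j}.$$

Now suppose $j\ge2N$. If $j<s$, use $\kappa^2+ab/2\ge s^2/12$, which follows from $s^2=(\kappa+1)^2+4ab$. If $j\ge s$, use $(j-N)^2/4\ge j^2/16$. In both cases $\beta_j\ge s(s+j)/(32\omega_j)$. This proves (C.7). □

### C.5 Proof of the Exact Minimax Risk

*Proof of Theorem 3.7.* Put $t'=\max\{e^\ell w_+,e^{-\ell}w_d'\}$. Then $(w_d'+s)/3\le t'\le t$, and $t'$ is independent of $N_2$. Moreover, $\sqrt{t'}-\sqrt{w_+}\ge(1-e^{-\ell/2})\sqrt{t'}$. By (C.1), Lemma A.2 and conditional Jensen,

$$\mathbb P(w_{d+1}>t)\le\mathbb Ee^{-c(w_d'+s)}\le C\,\mathbb E\frac1{w_d'+s}\le5C\,\mathbb E\frac1{w_d+s}\le\frac{5C}s\,\mathbb E\Theta. \tag{C.8}$$

Lemma A.1, Proposition 3.6 and Lemma 3.2 now give

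$$R(\widehat X_*,X)\le m-\Big(\frac s{256}-C\Big)\mathbb E\Theta. \tag{C.9}$$

By (C.1) and Jensen's inequality, $\mathbb E\Theta\ge s/(\lambda_d+q+5s)$. This proves (3.2) for large $s$. Proposition 3.1 supplies the matching lower bound.

For the rank-$d$ learner, put $f=\widehat X_*-\widehat X_{*,d}$ and $\tau=\max_{l>d}|1-\phi_l^*|$. Let $\Pi_u$ and $\Pi_v$ project onto the spans of $(u_l)_{l>d}$ and $(v_l)_{l>d}$. Since $w_{d+1}\le\|G\|^2$,

$$\|f\|\le\tau\|G\|,\qquad \|\Pi_uX\|\le2\|G\|,\qquad \|X\Pi_v\|\le2\|G\| .$$

As $X$ has rank at most $d$,

$$\|\widehat X_{*,d}-X\|_F^2-\|\widehat X_*-X\|_F^2\le2\langle X,f\rangle\le2d\,\tau\|G\|\,\|\Pi_uX\Pi_v\|. \tag{C.10}$$

Assume $2d\le s$, so that $p+q\le2s$. By (C.5), $\tau\le C$ always, and $\tau\le C\Omega$ when $w_{d+1}\le t$.

Both $w_i+s$ and $w_i'+s$ lie within a factor $2+2\|G\|^2/s$ of $\lambda_i+s$. Each fixed moment of this factor is bounded by an absolute constant. Hence $\mathbb E\Omega\ge c\sum_i(\lambda_i+s)^{-1}$ and $\mathbb E\|G\|^2\Omega\le Cs\,\mathbb E\Omega$.

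The first inequality of (C.8) likewise gives $\mathbb P(w_{d+1}>t)\le C(\lambda_d+s)^{-2}$. By Cauchy–Schwarz,

$$\mathbb E\big[\|G\|^2\mathbf 1\{w_{d+1}>t\}\big]\le Cs\,\mathbb E\Omega .$$

The expectation of (C.10) is thus at most $Cds\,\mathbb E\Omega\le Cd\,\mathbb E\Theta$. The margin in (C.9) absorbs it when $s\ge C_0d$. □

### C.6 Proof for the Gaussian Design

In this subsection constants may depend on $p$ and $q$, and either may be the larger.

**Lemma C.1.** Let $\widehat X$ be $[M]_d$, $\widehat X_*$ or $\widehat X_{*,d}$. Let $\Pi$ project onto a $d$-dimensional space containing the row space of $X$. Then

$$\big\|\mathbb E(\widehat X-X)^\top(\widehat X-X)-(dI_p+b\Pi)\big\|\le\frac C{1+\lambda_d}.$$

*Proof.* We first check that $\|\widehat X-X\|_F\le C(1+\|G\|)$. This is immediate for $[M]_d$. For $\widehat X_*$, recall that $\phi^*$ is bounded. If $w_k>2\max\{\|G\|^2,3s\}$, then $F_k=1$, and every $l$ with $F_l<1$ has $w_l\le w_k/2$. So $|\phi_k^*|\le C/w_k$ for these $k$, which proves the bound. Truncation changes $\widehat X_*$ by $O(\|G\|)$.

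It therefore suffices to treat large $\lambda_d$. We may also restrict to the symmetric event $\|G\|\le\varepsilon\sqrt{\lambda_d}$, for a small fixed $\varepsilon$, since its complement is exponentially unlikely.

After rescaling by $\sqrt{\lambda_d}$, the graph (A.1) becomes $\Delta_{22}=\Delta_{21}(I+A\Delta_{11})^{-1}A\Delta_{12}$, with $A=\sqrt{\lambda_d}S^{-1}$. It depends smoothly on $A$ in the compact set $\|A\|\le1$. The nearest point $[M]_d$ lies within $2\|G\|_F$ of $X$. The implicit function theorem and Taylor's formula thus give, uniformly in $X$,

$$[M]_d-X=PG+\lambda_d^{-1/2}\Psi_A(G)+O(\|G\|^3/\lambda_d),$$

where $\Psi_A$ is a quadratic map with bounded coefficients.

On our event $\pi_d=1$. Both $\widehat X_*$ and $\widehat X_{*,d}$ then equal $[M]_d-\Upsilon([M]_d)+O(\|G\|/\lambda_d)$. Here $\Upsilon$ replaces the singular values $x_k$ of a rank-$d$ matrix by

$$\upsilon_k=\frac{s-3/2}{x_k}+\sum_{l\le d}\frac{x_k}{x_k^2+x_l^2}.$$

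The derivative of $\Upsilon$ along $\mathcal M$ has coefficients $\partial\upsilon_k/\partial x_l$, $\upsilon_k/x_k$ and $(\upsilon_k\pm\upsilon_l)/(x_k\pm x_l)$. All are $O(x_d^{-2})$. So $\Upsilon([M]_d)=\Upsilon(X)+O(\|G\|/\lambda_d)$.

In all three cases, $\widehat X-X$ is the sum of:

- the linear term $PG$;
- an even function of $G$ of size $O((1+\|G\|^2)/\sqrt{\lambda_d})$;
- a remainder of size $O((1+\|G\|^3)/\lambda_d)$.

The cross term between the first two has mean zero. Finally, $\mathbb E(PG)^\top(PG)=dI_p+b\Pi$. □

*Proof of Theorem 3.8.* Let $V\in\mathbb R^{p\times d}$ have orthonormal columns whose span contains the row space of $T$. Let $\Pi$ project onto the range of $W^{1/2}V$. Then $\operatorname{tr}(\Pi W^{-1})=\operatorname{tr}(V^\top WV)^{-1}$, so

$$\sigma^2\,\mathbb E\operatorname{tr}\big[(dI_p+b\Pi)W^{-1}\big]=K\mathcal V_n .$$

Let $\mathsf D$ be the matrix difference in Lemma C.1, conditional on $W$. Its trace is $R(\widehat X,X)-m$. Therefore

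$$\frac{nK}{\sigma^2}(\mathcal E-\mathcal V_n)=\mathbb E\big[R(\widehat X,X)-m\big]+\mathbb E\operatorname{tr}\big[\mathsf D(nW^{-1}-I)\big].$$

Put $z=n\lambda_d(T)/\sigma^2$. Then $z/\|nW^{-1}\|\le\lambda_d(X)\le z\|W/n\|$.

By Theorem 3.7, the first term is at most $-c/(1+z)$ for our learners. By Proposition 3.3, it is at least $c/(1+z)$ for ERM. The second term has absolute value at most

$$\frac C{1+z}\,\mathbb E\big[(1+\|nW^{-1}\|)\,\|nW^{-1}-I\|\big].$$

The last expectation depends only on $n$ and $p$. It tends to zero as $n\to\infty$, because $nW^{-1}\to I$ in $L^2$. This proves both strict inequalities uniformly in $T$ and $\sigma$. Proposition 3.1 gives minimaxity. □

### C.7 Proof for Complex Matrices

*Proof of Proposition 3.9.* The lower bound follows as in Section C.1, with $2m$ real parameters.

The Jacobian is now $\prod_ky_k^{2(p-q)+1}\prod_{k<l}(w_k-w_l)^2$. So Stein's identity reads $R=2pq-\mathbb E\,\mathcal G_{\mathbb C}$, where $\mathcal G_{\mathbb C}$ is (3.1) with its first and third terms doubled.

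Take $\phi_k=\mathbf 1\{k>d\}+2c_k$, with $c_k$ and $e_k$ as in Section C.3 for $r=d$. Up to polynomial factors in $\|M\|$, the associated field is $O(1+\gamma^{-1})$ and its derivatives are $O(1+\gamma^{-2})$. The squared Vandermonde factor makes the field square integrable and its derivatives integrable. The proof of Lemma A.1 therefore applies. By (C.3),

$$\mathcal G_{\mathbb C}=4ab-Q+4\sum_kw_k(c_k^2+2c_ke_k)+8\sum_kw_k\partial_kc_k=4ab-Q .$$

The block form in Section C.2 gives $\mathbb EQ\le\mathbb E\|N_2\|_F^2=2ab$. Hence $R\le2pq-2ab=2m$. □

### C.8 Proof of the Optimal Anisotropy Penalty

The dimensions are fixed throughout this subsection.

*Proof of Theorem 4.1.*

**Step 1: Attainment.** Let $\lambda_d\to\infty$. The event $\|G\|\le\lambda_d^{1/4}$ fails with probability smaller than any power of $1/\lambda_d$. On this event, $w_i=(1+o(1))\lambda_i$ for $i\le d$, and $w_{d+1}=o(\lambda_d)$. So $\phi^*=\phi^d$ locally, and Lemma 3.4 gives

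$$\mathcal G(\phi^*)\ge2ab-Q+(\kappa^2-4b-o(1))\Lambda .$$

Off this event, Proposition 3.6 gives $\mathcal G(\phi^*)\ge2ab-Q-O(1)$. Lemma 3.2 gives $\mathbb EQ\le ab-(ab-o(1))\Lambda$. Therefore

$$R(\widehat X_*,X)\le m-(\kappa^2-4b+ab-o(1))\Lambda=m+(c_*+o(1))\Lambda .$$

For $\widehat X_{*,d}$, use (C.10). The identity $X=XX^+X$ gives $\|\Pi_uX\Pi_v\|\le4\|G\|^2/\sqrt{\lambda_d}$. Also $\tau$ is bounded, and $\tau=O(1/\lambda_d)$ on the event. Truncation thus adds at most $O(\lambda_d^{-3/2})$ to the risk.

**Step 2: A bound on Bayes risks.** Take a probability density $\varphi^2$ on $\mathcal M$, with $\varphi$ smooth and compactly supported. Let $\mu$ be its dilation by a large factor $L$, and let $X\sim\mu$. Gradients and divergences below are along $\mathcal M$, with $M$ held fixed. Put $I_\mu=\mathbb E\|\nabla\log\mu\|_F^2$.

The Bayes risk equals $pq-\mathbb E\|\mathbb E[G\mid M]\|_F^2$. The posterior density has logarithmic gradient $\eta=PG+\nabla\log\mu$. For a smooth tangent field $V$, define $\delta V=\operatorname{div}V+\langle V,\eta\rangle$. Integration by parts gives

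$$\mathbb E[f\,\delta V\mid M]=-\mathbb E[\,df[V]\mid M]. \tag{C.11}$$

Since $\mathcal M$ has zero mean curvature, the tangent projection of a constant matrix has zero divergence. Applying (C.11) to these fields with $f=1$ gives $\mathbb E[\eta\mid M]=0$.

Put $\Phi=P^\perp G=P^\perp M$. For any $\Xi$ with $\mathbb E[\Xi\mid M]=0$, Jensen's inequality now gives

$$\mathbb E\|\mathbb E[G\mid M]\|_F^2\le\mathbb E\|\Phi-\nabla\log\mu-\Xi\|_F^2. \tag{C.12}$$

We choose $\Xi$ to capture the curvature of $\mathcal M$. In the bases of Section A.2, differentiating the row and column projections in a tangent direction $\Delta$ gives

$$d\Phi[\Delta]=-\begin{pmatrix}0&S^{-1}\Delta_{21}^\top G_{22}\\ G_{22}\Delta_{12}^\top S^{-1}&\Delta_{21}S^{-1}G_{12}+G_{21}S^{-1}\Delta_{12}\end{pmatrix}.$$

Define $\mathsf V[\Delta]=-(P+\frac12P^\perp)\,d\Phi[\Delta]$. In fixed ambient coordinates, each entry of $\mathsf V$ is a linear form on the tangent space, and hence a smooth tangent field. Let $\Xi=\delta\mathsf V$ entrywise. Then $\mathbb E[\Xi\mid M]=0$.

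Each of the four matrix products in $d\Phi[\Delta]$ has expected squared norm $ab\Lambda$ after summing over $\Delta\in\mathcal B$. The two in the lower right block are never both nonzero for the same $\Delta\in\mathcal B$. So (C.11) yields

$$\mathbb E\langle\Phi,\Xi\rangle=\big(1+1+\tfrac12+\tfrac12\big)ab\,\mathbb E\Lambda=3ab\,\mathbb E\Lambda .$$

The map $\mathsf V$ is linear in $G=M-X$, with coefficients that are smooth and homogeneous of degree $-1$ in $X$. In $\operatorname{div}\mathsf V$, differentiating $G$ contributes $-\sum_{\Delta\in\mathcal B}\Delta_{21}S^{-1}\Delta_{12}=0$. Differentiating the coefficients contributes a term of root mean square $O(L^{-2})$. The term $\mathsf V[\nabla\log\mu]$ has the same order. Up to such errors, $\Xi$ equals

$$\mathsf V[PG]=\begin{pmatrix}0&S^{-1}G_{21}^\top G_{22}\\ G_{22}G_{12}^\top S^{-1}&G_{21}S^{-1}G_{12}\end{pmatrix}.$$

Given $X$, this matrix has mean zero and expected squared norm $3ab\Lambda$. Hence

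$$\mathbb E\|\Xi\|_F^2=3ab\,\mathbb E\Lambda+O(L^{-3}),\qquad \mathbb E\langle\nabla\log\mu,\Xi\rangle=O(L^{-3}).$$

Also $\mathbb E\|\Phi\|_F^2=ab$, and $\Phi$ is orthogonal to $\nabla\log\mu$. Expanding (C.12), we find that every denoiser satisfies

$$\mathbb E\,R(\widehat X,X)\ge m+3ab\,\mathbb E\Lambda-I_\mu-O(L^{-3}). \tag{C.13}$$

**Step 3: Choice of prior.** Both $I_\mu$ and $\mathbb E\Lambda$ scale as $L^{-2}$. We show that their ratio can be made arbitrarily close to $(s-1)^2$.

Take $\varphi\propto\varphi_0(x_d)\,\varphi_1(x_1/L',\dots,x_{d-1}/L')$, where $\varphi_0\in C_c^\infty(0,\infty)$. The function $\varphi_1$ is smooth with compact support in $\{x_1>\dots>x_{d-1}>0\}$, and is omitted if $d=1$. By (A.2), as $L'\to\infty$,

$$\frac{I_\mu}{\mathbb E\Lambda}\longrightarrow\frac{4\int\varphi_0'(x)^2x^s\,dx}{\int\varphi_0(x)^2x^{s-2}\,dx}.$$

Choose $\varphi_0(x)=x^{-(s-1)/2}\zeta(\varepsilon\log x)$, for a nonzero $\zeta\in C_c^\infty(\mathbb R)$. The limit is then $(s-1)^2+4\varepsilon^2\int\zeta'^2/\int\zeta^2$.

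Fix $c'<c_*$. Choose $\varepsilon$ small and then $L'$ large. For all sufficiently large $L$, (C.13) shows that the Bayes risk exceeds $m+c'\,\mathbb E\Lambda$. Every denoiser therefore has $R>m+c'\Lambda$ somewhere on the support of $\mu$. On this support, $\lambda_d\to\infty$ uniformly as $L\to\infty$, which proves the lower bound.

When $c_*>0$, the choice $c'=0$ gives the prior used in Corollary 4.2. □
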